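# Randomized Particle-wise Momentum for the JKO Scheme: Acceleration With and Without Displacement Convexity

Claude

*Autonomous unpublished manuscript*

## Abstract

In practice, the Jordan–Kinderlehrer–Otto (JKO) scheme is accelerated by extrapolating each particle along its own past motion. The resulting couplings are not optimal, so the usual convexity argument fails for entropy. We prove that this method accelerates once the extrapolation length is exponentially distributed. All results concern exact JKO steps on probability laws, and no transport problem is solved outside these steps.

For objectives convex along generalized geodesics, random step sizes of mean $\gamma$ give an expected gap of $O(1/(\gamma N^2))$. For the relative entropy of a target $e^{-V}$ with $\|\nabla^2V\|\le L$, we use a fixed step $1/(2L)$ and a quadratic drag, and we do not assume log-concavity. If the target has Cheeger constant $\Phi$ and the initial relative entropy is bounded, a mixture of the iterates reaches any fixed total variation accuracy in $O(\kappa^{3/4})$ steps, where $\kappa=L/\Phi^2$. This bound is dimension-free and tight for the algorithm, while plain JKO with steps at most $1/L$ can need $\Omega(\kappa)$. The same exponent holds for entropy-regularized mean-field objectives with a smooth convex loss and bounded Lipschitz features.

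## 1 Introduction

The JKO scheme [18] is the proximal point method of Wasserstein space. Flow-based samplers and generative models learn one transport map per JKO step, so the number of steps is the depth of the model [7, 27]. This makes it natural to ask whether Nesterov's momentum [21] reduces the depth.

Chang, Iyadomi and Wang [4] propose an accelerated JKO scheme and state an $O(1/N^2)$ rate for objectives convex along generalized geodesics. The scheme they analyze computes an additional optimal transport map at every step. Their particle experiment runs a cheaper recursion, which is equivalent to

$$Y_t=X_t+\beta_t(X_t-X_{t-1}),\qquad X_{t+1}=T_t(Y_t).\tag{1}$$

Here $X_t$ is the position of a particle and $T_t$ is the JKO map for the law of $Y_t$. We call this *particle-wise momentum*. Lee and Nitanda [19] use the same recursion. Both papers report gains on non-log-concave targets.

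Two obstacles stand between these experiments and a theorem. First, Nesterov's proof needs the first-order convexity inequality along the coupling $(X_t,X_{t+1})$, which is generally not optimal. The analysis in [4, Remark 4] assumes this inequality for arbitrary couplings, but it fails for relative entropy. Take $\pi=\mathcal N(0,\sigma^2I)$ with $\sigma>1$, and $X\sim\rho=\mathcal N(0,I)$. Then $X'=-X$ has the same law as $X$, although

$$\mathbb E\langle\nabla\log(\rho/\pi)(X),X'-X\rangle=2d(1-\sigma^{-2})>0 .$$

Second, the relative entropy of a non-log-concave target is not convex even along optimal couplings. The Euclidean analogy is discouraging here, because a Polyak–Łojasiewicz inequality does not permit acceleration [28].

We remove the first obstacle by randomizing the extrapolation length, which gives an energy inequality without displacement convexity. For the second, we use the fact that the force $\rho\nabla\log(\rho/\pi)$ is linear in $\rho$. Momentum makes the time average of the force small, and this average is the force of the averaged density.

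**Our Contributions.** All results assume exact JKO steps on laws.

- **Nesterov's rate with no additional transport (Section 4.1).** For objectives convex along generalized geodesics, recursion (1) with random coefficients and random step sizes of mean $\gamma$ has expected gap $O(1/(\gamma N^2))$.
- **Acceleration for non-log-concave targets (Section 4.2).** Under a Hessian bound and a Cheeger inequality, particle-wise momentum with quadratic drag needs $O(\kappa^{3/4})$ steps, at fixed accuracy and bounded initial relative entropy. The output is a mixture of the iterates. Restarts give linear convergence under a modified log-Sobolev inequality.
- **Mean-field objectives (Section 4.3).** The $O(\kappa^{3/4})$ bound persists when a smooth convex loss of bounded Lipschitz features is added to the relative entropy.
- **Lower bounds (Section 5).** On an explicit non-log-concave family, our method needs $\Theta(\kappa^{3/4})$ steps and plain JKO with steps at most $1/L$ needs $\Omega(\kappa)$. Without randomization, (1) can cycle even under convexity.

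## 2 Related Works

**Acceleration in Wasserstein Space.** Continuous-time acceleration under displacement convexity is studied in [6, 20, 26]. In discrete time, Tang, Li and Gangbo [23] treat smooth functionals, which excludes entropy. Ushiyama et al. [24] obtain $O(1/N^2)$ with entropy; see also [22]. They replace the JKO step by a proximal problem over the cone of optimal maps from a fixed reference measure. Thus the rate in Theorem 4 is known for a different proximal operator. Our contribution is to obtain it from ordinary JKO steps and recursion (1). For that recursion, [19] proves convergence to an accelerated flow as the step size vanishes, under regularity assumptions on the iterates.

Our proof of Theorem 4 uses semiconcavity of $W_2^2$. Related uses appear in [6] for continuous time and in [13] for extrapolation.

**Sampling Without Log-Concavity.** Averaged Langevin dynamics has Fisher information $O(1/t)$ [2]. Our Theorem 8 is a stationarity bound of this kind that is stronger for small gradients. Under functional inequalities, the guarantees for the proximal sampler are at least linear in the condition number [5, 15]. The rate of [3] for underdamped Langevin dynamics is accelerated for convex potentials and diffusive under a general Hessian lower bound. A JKO step is a stronger oracle than a gradient query, so our bounds are not query complexities.

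**Randomized Momentum.** Exponential clocks come from the continuized Nesterov method [12], which has been applied to nonconvex problems [16]. Random scaling as a substitute for convexity is due to [11, 29]. Our energy lemmas adapt this idea to JKO steps. Lemma 3 also uses De Giorgi's idea of varying the proximal step size [1, Section 3.1]. Euclidean acceleration with a nonconvex set of minimizers is studied in [14].

## 3 Preliminaries

### 3.1 Notation

Let $\mathcal P_2$ be the set of laws on $\mathbb R^d$ with finite second moment. A *particle* is a square-integrable random vector, and $\mathbb E$ is the expectation over particles. We write $|\cdot|$ for the Euclidean norm, $\langle X,Y\rangle_2=\mathbb E\langle X,Y\rangle$, and $\|X\|^2=\mathbb E|X|^2$. For $\rho=f\pi$, set

$$\mathrm{KL}(\rho\|\pi)=\int f\log f\,d\pi,\qquad I(\rho)=\int\frac{|\nabla f|^2}{f}\,d\pi,\qquad \mathrm{TV}(\rho,\pi)=\frac12\int|f-1|\,d\pi .$$

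The letters $C$ and $c$ denote positive universal constants.

### 3.2 JKO Steps and Convexity

For an objective $G$, a step $\tau>0$ and $y\in\mathcal P_2$, let

$$G_\tau(y)=\min_{\rho\in\mathcal P_2}\Big\{G(\rho)+\frac1{2\tau}W_2^2(\rho,y)\Big\}.$$

For $Y\sim y$, we write $X'=\mathrm{Prox}_\tau(Y)$ when the law of $X'$ is the minimizer and $X'$ is drawn from an optimal coupling given $Y$. If $y$ has a density, this means applying the JKO map to $Y$. When the optimal coupling is not unique, any measurable choice is allowed.

**Definition 1 (Convexity along generalized geodesics; cf. [1, Section 9.2]).** *The functional $G$ is convex along generalized geodesics if, for all $y,\mu_0,\mu_1\in\mathcal P_2$, there are $Y\sim y$, $Z_0\sim\mu_0$ and $Z_1\sim\mu_1$ such that both pairs $(Y,Z_i)$ are optimally coupled and*

$$G\big(\mathrm{Law}((1-s)Z_0+sZ_1)\big)\le(1-s)G(\mu_0)+sG(\mu_1),\qquad s\in[0,1].$$

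Relative entropy with a log-concave target has this property [1, Section 9.3]. Singular base measures $y$ are covered by approximation and lower semicontinuity.

### 3.3 A Common Recursion

Fix $h>0$, and start from $X_0\sim\rho_0$ with velocity $U_0=0$. Let the *clocks* $\xi_t$ be independent exponential variables of mean one. Both algorithms iterate

$$\begin{aligned}
\widetilde U_t&=b_tU_t, & Y_t&=X_t+h\xi_t\widetilde U_t, & X_{t+1}&=\mathrm{Prox}_{\tau_t}(Y_t),\\
g_{t+1}&=(Y_t-X_{t+1})/\tau_t,\quad & U_{t+1}&=\widetilde U_t-hg_{t+1}.\quad
\end{aligned}\tag{2}$$

We write $\rho_t$ for the law of $X_t$. There are two cases.

- **Case I (shared clock).** All particles use the same $\xi_t$. The laws $\rho_t$ are taken conditionally on the clocks, and $\mathbf E$ is the expectation over the clocks.
- **Case II (individual clocks).** Each particle draws its own $\xi_t$. The clocks are included in $\mathbb E$, and the laws $\rho_t$ are deterministic.

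## 4 Main Results

The proofs for Sections 4.1, 4.2 and 4.3 are in Appendices A, B and C, respectively.

### 4.1 Convex Objectives

**Assumption 2.** *$G:\mathcal P_2\to(-\infty,+\infty]$ is lower semicontinuous, is convex along generalized geodesics, and has a minimizer $\rho^*$. The initial gap $\Delta=G(\rho_0)-G(\rho^*)$ is finite.*

> **Algorithm 1 (shared clock).** Given $\gamma>0$, run (2) in Case I with
> $$h=\sqrt\gamma,\qquad \tau_t=\gamma\xi_t,\qquad b_t=\frac{t}{t+5}.$$
> Return $\rho_N$.

Here $X_{t+1}-X_t=h\xi_tU_{t+1}$. Algorithm 1 is therefore recursion (1) with $\beta_0=0$, $\beta_t=b_t\xi_t/\xi_{t-1}$ and step size $\gamma\xi_t$.

**Lemma 3 (One-step energy inequality, shared clock).** *Let $G$ be bounded below, and suppose that its JKO minimizers exist. In Algorithm 1, conditionally on the earlier clocks,*

$$\mathbf E\Big[G(\rho_{t+1})+\tfrac12\|U_{t+1}\|^2\Big]\le G(\rho_t)+\tfrac12\|\widetilde U_t\|^2 .$$

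The lemma uses no convexity. We need convexity only to compare an iterate with $\rho^*$, and for that comparison the analysis is free to choose optimal couplings.

**Theorem 4 (Accelerated rate).** *Under Assumption 2, Algorithm 1 satisfies*

$$\mathbf E\,G(\rho_N)-G(\rho^*)\le\frac{4W_2^2(\rho_0,\rho^*)+16\gamma\Delta}{\gamma\,(N^2+N+16)} .$$

*If $\rho_0$ comes from one JKO step of size $2\gamma$ applied to any $\mu\in\mathcal P_2$, the numerator is at most $4W_2^2(\mu,\rho^*)$.*

**Remark 5 (Strong convexity).** Suppose also that $G(\rho)-G(\rho^*)\ge\frac\lambda2W_2^2(\rho,\rho^*)$. Then $N^2\ge16/(\lambda\gamma)+32$ halves the expected gap. Restarting gives expected gap $\varepsilon$ in $O\big((1+(\lambda\gamma)^{-1/2})\log(\Delta/\varepsilon)\big)$ steps.

### 4.2 Non-Log-Concave Targets

**Assumption 6.** *$\pi=e^{-V}dx$ is a probability measure, with $V\in C^2(\mathbb R^d)$ and $\|\nabla^2V\|_{\rm op}\le L$ for some $L>0$.*

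In this subsection $G=\mathrm{KL}(\cdot\|\pi)$, $\rho_0\in\mathcal P_2$ and $\Delta=G(\rho_0)<\infty$. The natural step size is now of order $1/L$. For $\tau<1/L$, the JKO subproblem is strongly convex along generalized geodesics based at its input.

> **Algorithm 2 (individual clocks and quadratic drag).** Run (2) in Case II with
> $$h=\frac1{2\sqrt L},\qquad \tau_t=\gamma=\frac1{2L},\qquad b_t=\frac1{1+|U_t|}.$$
> Return the mixture $\bar\rho_N=\sum_{t=1}^Nw_t\rho_t\big/\sum_{t=1}^Nw_t$, where $w_t=(N+1-t)^2$.

Each particle is damped according to its own speed. To sample from $\bar\rho_N$, a particle returns its position at an independent random step. The iteration depends on no parameter other than $L$.

**Lemma 7 (One-step energy inequality, individual clocks).** *Let $G$ be bounded below and convex under mixtures, and suppose that its JKO minimizers exist. Then Algorithm 2 satisfies*

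$$G(\rho_{t+1})+\tfrac12\|U_{t+1}\|^2+\tfrac{h^2}2\|g_{t+1}\|^2\le G(\rho_t)+\tfrac12\|\widetilde U_t\|^2 .$$

Let $P_s$ be the Langevin semigroup, with generator $\operatorname{div}\nabla-\nabla V\cdot\nabla$. It enters only the analysis. For $T\ge1$ and a law $\nu$, define

$$H_T(r)=r^2+\min\{Tr^2,\,r^{3/2}\},\qquad r_\nu=L^{-1/2}\Big|\nabla\log\frac{d\nu}{d\pi}\Big| .$$

**Theorem 8 (Accelerated stationarity).** *Under Assumption 6, let $\nu=\bar\rho_NP_{1/L}$. For every $N\ge1$,*

$$\int H_N(r_\nu)\,d\nu\le\frac{C\Delta}N .$$

*Moreover, $\mathrm{TV}(\bar\rho_N,\nu)\le C\sqrt{\Delta/N}$ and $\mathrm{KL}(\bar\rho_N\|\pi)\le\mathrm{KL}(\nu\|\pi)+C\Delta/N$.*

The term $r^2$ is the usual Fisher information bound. Momentum contributes the second term, which improves the typical size of a small gradient from $N^{-1/2}$ to $N^{-2/3}$.

The exponent has a simple explanation. At speed $u$, the drag dissipates energy $u^3$ per step, so $u^3$ is typically at most $\Delta/N$. The averaged force is balanced by the drag and by the momentum that particles carry from place to place. Both have size $u^2$.

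We say that $\pi$ satisfies a *Cheeger inequality* with constant $\Phi>0$ if

$$\Phi\int\Big|f-\int f\,d\pi\Big|\,d\pi\le\int|\nabla f|\,d\pi\qquad\text{for all }f\in W^{1,1}(\pi).\tag{3}$$

Decreasing $\Phi$ if necessary, we assume $\kappa:=L/\Phi^2\ge1$. Write $\Delta_+=\max\{\Delta,1\}$.

**Corollary 9 (Acceleration under isoperimetry).** *Under Assumption 6 and (3),*

$$\mathrm{TV}(\bar\rho_N,\pi)\le C\sqrt\kappa\,\Big(\frac{\Delta_+}N\Big)^{2/3}+C\Big(\frac{\Delta_+}N\Big)^{1/2}.$$

*Hence $O\big(\Delta_+(\kappa^{3/4}\varepsilon^{-3/2}+\varepsilon^{-2})\big)$ steps give accuracy $\varepsilon$.*

**Corollary 10 (Linear convergence).** *Under Assumption 6, suppose that for some $T\ge1$,*

$$\mathrm{KL}(\nu\|\pi)\le T\int H_T(r_\nu)\,d\nu\qquad\text{whenever }I(\nu)<\infty .\tag{4}$$

*Restart Algorithm 2 from its output, with zero velocity, every $\lceil CT\rceil$ steps. For $\varepsilon\le\Delta/2$, the relative entropy reaches $\varepsilon$ in $O(T\log(\Delta/\varepsilon))$ steps. Inequality (4) holds in the following cases.*

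1. *If $\mathrm{KL}(\cdot\|\pi)\le I/(2\alpha)$, one may take $T=\max\{1,L/(2\alpha)\}$.*
2. *Suppose that $V=V_0+V_1$, with $V_1$ bounded and $V_0\in C^2$. Suppose that $\nabla^2V_0\succeq\alpha I$ everywhere and $\nabla^2V_0\succeq mI$ outside a ball of radius $R$, where $0<\alpha\le L$, $m>0$ and $\alpha R^2\ge1$. Then one may take*
$$T=e^{\sup V_1-\inf V_1}\Big(2(L/\alpha)^{3/4}(\alpha R^2)^{1/4}+L/m\Big).$$

By case 1, the restarted method always retains the usual log-Sobolev rate. Case 2 covers a wide, rough basin with steep walls. When $\alpha R^2$, $L/m$ and the oscillation of $V_1$ are bounded, the cost is $O((L/\alpha)^{3/4}\log(\Delta/\varepsilon))$.

### 4.3 Mean-Field Objectives

**Assumption 11.** *$G(\rho)=\mathrm{KL}(\rho\|\pi)+\Psi(\int\varphi\,d\rho)$, where $\pi$ satisfies Assumption 6 and (3). The loss $\Psi:\mathbb R^k\to\mathbb R$ is convex and $C^2$. The feature map $\varphi:\mathbb R^d\to\mathbb R^k$ is bounded, Lipschitz and $C^1$.*

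This includes entropy-regularized two-layer networks with bounded, Lipschitz, smooth neurons [8]. Such objectives need not be displacement convex.

Let $F_\rho(x)=\langle\nabla\Psi(\int\varphi\,d\rho),\varphi(x)\rangle$. There is a finite $\Lambda$ such that, for all $X\sim\rho$ and $X'\sim\rho'$,

$$|F_\rho|\le\Lambda,\qquad|\nabla F_\rho|\le\Lambda\sqrt L,\qquad\|F_\rho-F_{\rho'}\|_\infty\le\Lambda\,\mathbb E\min\{1,\sqrt L|X-X'|\}.\tag{5}$$

Let $\pi_\rho$ be the probability measure proportional to $e^{-F_\rho}\pi$. The objective has a unique minimizer $\rho^*$, and its first-order condition is $\rho^*=\pi_{\rho^*}$ (see [8]).

**Theorem 12 (Mean-field acceleration).** *Under Assumption 11, let $\rho_0\in\mathcal P_2$ and $\Delta=G(\rho_0)-G(\rho^*)<\infty$. The iterates of Algorithm 2 satisfy*

$$\mathrm{TV}\Big(\frac1N\sum_{t=1}^N\rho_t,\ \rho^*\Big)\le C_\Lambda\Big(\frac{\kappa^{3/4}\Delta_+}{N}\Big)^{1/3},$$

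*where $C_\Lambda$ depends only on $\Lambda$.*

Table 1 summarizes the comparison.

**Table 1:** Guarantees for exact proximal steps. The last two rows are at fixed accuracy and bounded initial gap, with steps at most $1/L$.

| Method | Assumption | Guarantee | Ordinary JKO steps? |
|---|---|---|---|
| Plain JKO [1] | Generalized geodesic convexity | Gap $O(1/N)$ | Yes |
| Fixed-reference method [24] | Generalized geodesic convexity | Gap $O(1/N^2)$ | No |
| Algorithm 1 | Generalized geodesic convexity | Expected gap $O(1/N^2)$ | Yes |
| Plain JKO | Smoothness and Cheeger | $\Omega(\kappa)$ steps in the worst case | Yes |
| Algorithm 2 | Smoothness and Cheeger | $\Theta(\kappa^{3/4})$ steps in the worst case | Yes |

## 5 Examples

The proofs for this section are in Appendix D.

For $R\ge2$, choose an even $V_0\in C^2(\mathbb R)$ with $V_0(0)=0$ and $R^{-2}\le V_0''\le1$. Require that $V_0''=R^{-2}$ on $[-2R,2R]$ and $V_0''=1$ outside $[-3R,3R]$. Let $\pi\propto e^{-V_0(x)-\cos x}$, and let $\rho_0$ be $\pi$ conditioned on $[R,\infty)$. This target is not log-concave.

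**Proposition 13 (Separation and tightness).** *In this example $\Delta\le4$, and one may take $L=2$, $\kappa=CR^2$ and $T=CR^{3/2}$. Every mixture of the first $N$ iterates is at total variation distance at least $1/4$ from $\pi$ in each of the following cases:*

1. *plain JKO with any step sizes at most $1/L$, when $N\le R^2/16$;*
2. *Algorithm 2, when $N\le cR^{3/2}$.*

The next example shows that Lemma 3 fails for a deterministic clock.

**Proposition 14 (Cycling without randomization).** *For every $\gamma>0$ and $\beta\in(1/\sqrt2,1)$, there is an objective on $\mathcal P_2(\mathbb R^2)$ satisfying Assumption 2 for which (1), with constant step $\gamma$ and constant momentum $\beta$, has a periodic orbit with a constant positive gap.*

## 6 Conclusion

Particle-wise momentum accelerates the JKO scheme once the extrapolation length is randomized. Under convexity along generalized geodesics, it attains Nesterov's rate in expectation. Under smoothness and a Cheeger inequality, a version with quadratic drag needs $O(\kappa^{3/4})$ steps at fixed accuracy and bounded initial gap, where plain JKO can need $\Omega(\kappa)$.

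**Limitations and future work.** We count exact JKO steps on laws, and we do not analyze learning errors or finitely many particles. The step sizes of Algorithm 1 have mean $\gamma$ but are unbounded. Theorem 4 does not cover objectives that are convex only along ordinary geodesics, and it does not decide the rate of the deterministic scheme analyzed in [4].

The exponent $3/4$ falls short of a full square-root speed-up. We do not know whether another particle-wise rule achieves $1/2$. The gain also concerns targets whose spectral gap is close to $\Phi^2$, and we claim none for crossing a high energy barrier. We have not optimized the constants.

## A Proofs for Convex Objectives

### A.1 Proof of Lemma 3: Energy Inequality with a Shared Clock

Drop the index $t$, use primes for time $t+1$, and assume $G(\rho)<\infty$. For $s>0$, define

$$J(s)=G_{h^2s}\big(\mathrm{Law}(X+hs\widetilde U)\big).$$

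Using $X$ as a competitor gives

$$\inf G\le J(s)\le G(\rho)+\tfrac s2\|\widetilde U\|^2,\tag{6}$$

so $J(\xi)$ is integrable. Since $X'=X+h\xi U'$, we have

$$J(\xi)=G(\rho')+\tfrac\xi2\|\widetilde U-U'\|^2 .$$

For $r>0$, use this same $X'$ as a competitor for $J(\xi+r)$. Then

$$\begin{aligned}
J(\xi+r)-J(\xi)&\le\frac{\|(\xi+r)\widetilde U-\xi U'\|^2}{2(\xi+r)}-\frac\xi2\|\widetilde U-U'\|^2\\
&=\frac r2\Big(\|\widetilde U\|^2-\frac{\xi}{\xi+r}\|U'\|^2\Big).
\end{aligned}\tag{7}$$

The exponential law is memoryless, so

$$(1-e^{-r})\,\mathbf EJ(\xi)=e^{-r}\,\mathbf E[J(\xi+r)-J(\xi)]+\int_0^re^{-s}J(s)\,ds .$$

Insert (6) and (7), divide by $r$, and let $r\downarrow0$. Monotone convergence gives

$$\mathbf EJ(\xi)+\tfrac12\mathbf E\|U'\|^2\le G(\rho)+\tfrac12\|\widetilde U\|^2 .$$

The claim follows from $J(\xi)\ge G(\rho')$. □

### A.2 Proof of Theorem 4: Accelerated Rate

**Step 1 (three-point inequality).** We recall the argument of [1, Theorem 4.1.2]. The JKO objective is strongly convex along the curves of Definition 1 based at its input $y$. Minimizing sequences are therefore Cauchy, and there is a unique minimizer $\rho'$.

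Take the curve from $\rho'$ to $\rho^*$. Minimality gives

$$G_\tau(y)\le(1-s)G_\tau(y)+s\Big(G(\rho^*)+\frac{W_2^2(y,\rho^*)}{2\tau}\Big)-\frac{s(1-s)}{2\tau}W_2^2(\rho',\rho^*).$$

Rearrange, divide by $s$, and let $s\downarrow0$:

$$\tfrac12W_2^2(\rho',\rho^*)+\tau\big(G(\rho')-G(\rho^*)\big)+\tfrac12W_2^2(\rho',y)\le\tfrac12W_2^2(y,\rho^*).\tag{8}$$

With $\tau=2\gamma$, this proves the last sentence of the theorem.

**Step 2 (extrapolation).** Put $M_t=hU_t$, so that $X_{t+1}-X_t=\xi_tM_{t+1}$. Let $q(X)=\frac12W_2^2(\mathrm{Law}\,X,\rho^*)$, and define

$$q_t=q(X_t),\qquad\delta_t=\gamma\big(G(\rho_t)-G(\rho^*)\big),\qquad k_t=\|M_t\|^2,$$

$$p_0=0,\qquad p_{t+1}=\frac{q_{t+1}-q_t}{\xi_t}+\frac{\xi_t}2k_{t+1}.$$

By gluing, the function $s\mapsto q(X_t+sM_t)-s^2k_t/2$ is the infimum of

$$\tfrac12\|X_t-Z\|^2+s\langle M_t,X_t-Z\rangle_2$$

over all couplings of $(X_t,M_t)$ with $Z\sim\rho^*$. It is therefore concave. For $t\ge1$, its secant slope on $[-\xi_{t-1},0]$ is $p_t$. Hence

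$$0\le q(X_t+sM_t)\le q_t+sp_t+\tfrac12s^2k_t\qquad(s\ge0).\tag{9}$$

This also holds at $t=0$, because $M_0=0$.

**Step 3 (three recursions).** Combine (8) with (9) at $s=\xi_tb_t$:

$$q_{t+1}+\xi_t\delta_{t+1}+\tfrac12\xi_t^2\|b_tM_t-M_{t+1}\|^2\le q_t+\xi_tb_tp_t+\tfrac12\xi_t^2b_t^2k_t .\tag{10}$$

Divide by $\xi_t$ and expand the square:

$$p_{t+1}+\delta_{t+1}\le b_tp_t+\xi_tb_t\langle M_t,M_{t+1}\rangle_2\le b_tp_t+\tfrac12\xi_t^2b_t^2k_t+\tfrac12k_{t+1}.\tag{11}$$

By Lemma 3, $\delta_t$ and $k_t$ are integrable. Induction using (10), (11) and the lower bound in (9) at $s=1$ shows that $q_t$ and $p_t$ are integrable too.

From now on, these four symbols denote their expectations. The clock $\xi_t$ is independent of the state at time $t$, and $\mathbf E\xi_t^2=2$. Thus (10), (11) and Lemma 3 give

$$\begin{aligned}
q_{t+1}&\le q_t+b_tp_t+b_t^2k_t,\\
p_{t+1}+\delta_{t+1}-\tfrac12k_{t+1}&\le b_tp_t+b_t^2k_t,\\
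\delta_{t+1}+\tfrac12k_{t+1}&\le\delta_t+\tfrac12b_t^2k_t .
\end{aligned}$$

**Step 4 (Lyapunov function).** Set $s_t=t/4$ and $A_t=2+t(t+1)/8$. Define

$$\mathcal L_t=q_t+s_tp_t+A_t\delta_t+\tfrac12(A_t-2s_t)k_t .$$

We have $A_{t+1}=A_t+s_{t+1}$ and $b_t(1+s_{t+1})=s_t$. Adding the three recursions with weights $1$, $s_{t+1}$ and $A_t$ gives

$$\mathcal L_{t+1}\le q_t+s_tp_t+A_t\delta_t+\tfrac12b_t^2(2+2s_{t+1}+A_t)k_t .$$

The right side is at most $\mathcal L_t$, because

$$8(t+5)^2\big[A_t-2s_t-b_t^2(2+2s_{t+1}+A_t)\big]=t(2t^2-25t+85)+400>0 .$$

Here the quadratic is positive since its discriminant is $-55$.

Finally, $A_t-2s_t-s_t^2=(t^2-6t+32)/16>0$. By (9),

$$A_N\delta_N\le\mathcal L_N\le\mathcal L_0=q_0+2\delta_0,$$

which is the stated bound. □

## B Proofs for Non-Log-Concave Targets

### B.1 Proof of Lemma 7: Energy Inequality with Individual Clocks

The envelope $G_\gamma$ is convex under mixtures, because $G$ is and $W_2^2$ is jointly convex. Drop the index $t$ and assume $G(\rho)<\infty$.

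For $r>0$, let $y$, $y_r$ and $z_r$ be the laws of $Y$, of $Y+rh\widetilde U$, and of $Y$ conditioned on $\xi\le r$. Memorylessness gives

$$y=e^{-r}y_r+(1-e^{-r})z_r .$$

Use $X'$ as a competitor for $y_r$, and $X$ as a competitor for $z_r$:

$$G_\gamma(y_r)\le G_\gamma(y)+rh\langle g',\widetilde U\rangle_2+\frac{r^2h^2}{2\gamma}\|\widetilde U\|^2,\qquad G_\gamma(z_r)\le G(\rho)+\frac{r^2h^2}{2\gamma}\|\widetilde U\|^2 .$$

Convexity now yields

$$(1-e^{-r})\big(G_\gamma(y)-G(\rho)\big)\le re^{-r}h\langle g',\widetilde U\rangle_2+O(r^2).$$

Divide by $r$ and let $r\downarrow0$. Since $\gamma=2h^2$, we obtain

$$G(\rho')+h^2\|g'\|^2=G_\gamma(y)\le G(\rho)+h\langle g',\widetilde U\rangle_2 .$$

To finish, add the identity $\frac12\|U'\|^2=\frac12\|\widetilde U\|^2-h\langle g',\widetilde U\rangle_2+\frac{h^2}2\|g'\|^2$. □

### B.2 Dissipation and First-Order Optimality

For the rest of Appendix B.2–B.5 and in Appendix C, rescale space by $\sqrt L$. Then $L=1$ and $h=\gamma=1/2$. This subsection applies both to relative entropy and to Assumption 11. For relative entropy, set $F_\rho=0$.

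Define

$$a_t=\frac{|U_t|}{\sqrt{1+|U_t|}},\qquad m_t=(1+\xi_t)a_t+2a_{t+1}.$$

The definition of the drag gives

$$|U_t-\widetilde U_t|=a_t^2,\quad|\widetilde U_t|\le a_t,\quad\min\{1,|U_t|\}\le2a_t,\quad|U_t|^2-|\widetilde U_t|^2\ge a_t^3 .$$

Also $X_{t+1}-X_t=(\xi_t/2-1)\widetilde U_t+U_{t+1}$, so

$$\min\{1,|X_{t+1}-X_t|\}\le m_t .\tag{12}$$

Summing Lemma 7 gives the first three of the bounds

$$\|\widetilde U_t\|^2\le2\Delta,\qquad\sum_{t=1}^N\|g_t\|^2\le8\Delta,\qquad\sum_{t=1}^N\mathbb Ea_t^3\le2\Delta,\qquad\sum_{t=0}^{N-1}\mathbb Em_t^3\le192\Delta .\tag{13}$$

For the fourth, use $m_t^3\le4(1+\xi_t)^3a_t^3+32a_{t+1}^3$. The clock $\xi_t$ is independent of $a_t$, and $\mathbb E(1+\xi_t)^3=16$.

JKO minimizers exist by lower semicontinuity and tightness, and they have densities. By Brenier's theorem, $Y_{t-1}$ is a function of $X_t$, and hence so is $g_t$. Perturbing $X_t$ to $X_t+sD(X_t)$, with $D\in C_c^\infty$, gives

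$$\mathbb E\langle g_t,D(X_t)\rangle=\int\big(\langle\nabla V+\nabla F_{\rho_t},D\rangle-\operatorname{div}D\big)\,d\rho_t .$$

Write $f_t=d\rho_t/d\pi$ and $u_t=f_te^{F_{\rho_t}}$. The last identity says that

$$u_t\in W^{1,1}(\pi),\qquad g_t=\nabla\log u_t(X_t)\qquad(t\ge1).\tag{14}$$

### B.3 Smoothing Test Fields

Write $P=P_1$. The next lemma replaces an arbitrary bounded test field by a regular one, with no dependence on dimension.

**Lemma 15 (Smoothing).** *Let $K:\mathbb R^d\to\mathbb R^d$ be bounded and measurable, and set $B=7(P|K|^2)^{1/2}$. There is a field $D$ such that*

$$|D|\le B,\qquad|D(x)-D(x')|\le\min\{1,|x-x'|\}\big(B(x)+B(x')\big),\tag{15}$$

*and $\int\langle\nabla Pf,K\rangle\,d\pi=\int\langle\nabla f,D\rangle\,d\pi$ for every $f\in W^{1,1}(\pi)$. For nonnegative such $f$, we also have*

$$|\nabla P_sf|\le e^sP_s|\nabla f|,\qquad\|f-Pf\|_{L^1(\pi)}^2\le2\int f\,d\pi\int\frac{|\nabla f|^2}f\,d\pi .\tag{16}$$

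*Proof.* Let $Z_s$ be the Langevin diffusion. Define matrices $J_{r,s}$ and operators $Q_s$ by

$$\partial_sJ_{r,s}=-J_{r,s}\nabla^2V(Z_s),\qquad J_{r,r}=I,\qquad Q_sK(x)=\mathbb E_x[J_{0,s}K(Z_s)].$$

Then $|Q_sK|\le e^sP_s|K|$. Differentiating the diffusion in its starting point gives $\nabla P_sf=Q_s\nabla f$ for $f\in C_c^\infty$. This extends to $W^{1,1}(\pi)$ by density, and proves the first bound in (16).

The stationary diffusion is reversible, and time reversal transposes $J_{0,s}$. Thus $Q_s$ is symmetric with respect to $\pi$. The field $D=Q_1K$ therefore satisfies the required identity, and $|D|\le B$.

We use Wang's log-Harnack inequality [25]. When $\nabla^2V\succeq-I$, it states that

$$\mathrm{KL}(\delta_xP_r\|\delta_{x'}P_r)\le\frac{|x-x'|^2}{2(1-e^{-2r})}.$$

For $0<r\le1$, the right side is at most $|x-x'|^2/r$. Let $p,p'$ be the two transition densities, and recall that $\int(\sqrt p-\sqrt{p'})^2\le\mathrm{KL}(p\|p')$. Factoring $p-p'$ and applying Cauchy–Schwarz gives, for every bounded field $\zeta$,

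$$|P_r\zeta(x)-P_r\zeta(x')|\le\frac{|x-x'|}{\sqrt r}\Big(\sqrt{P_r|\zeta|^2(x)}+\sqrt{P_r|\zeta|^2(x')}\Big).\tag{17}$$

Since $\partial_rJ_{r,1}=\nabla^2V(Z_r)J_{r,1}$, the Markov property gives

$$D=PK-\int_0^1P_r\big(\nabla^2V\,Q_{1-r}K\big)\,dr .$$

Moreover, $P_r|\nabla^2V\,Q_{1-r}K|^2\le e^2P|K|^2$. Apply (17) to each term. Since $1+e\int_0^1r^{-1/2}dr<7$, we get

$$|D(x)-D(x')|\le|x-x'|\big(B(x)+B(x')\big).$$

Together with $|D|\le B$, this proves (15).

For the last bound, start $Z$ from $\pi$ and set $v=\sqrt f$. The spectral theorem gives

$$\mathbb E\big(v(Z_0)-v(Z_1)\big)^2=2\int v(v-Pv)\,d\pi\le2\int|\nabla v|^2d\pi=\frac12\int\frac{|\nabla f|^2}f\,d\pi .$$

Also $\mathbb E(v(Z_0)+v(Z_1))^2\le4\int f\,d\pi$. Apply Cauchy–Schwarz to $\|f-Pf\|_{L^1(\pi)}\le\mathbb E|v(Z_0)^2-v(Z_1)^2|$. □

### B.4 The Averaged Force

In the remainder of Appendix B, $G$ is relative entropy. Let $\bar f=d\bar\rho_N/d\pi$.

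**Lemma 16 (Momentum balance).** *If $D$ and a bounded function $B$ satisfy (15), then*

$$\int\langle\nabla\bar f,D\rangle\,d\pi\le\int\Big(6B^3+\frac{2B^2}N\Big)d\bar\rho_N+\frac{2400\Delta}N .$$

*Proof.* Write $D_t=D(X_t)$, $B_t=B(X_t)$ and $S=\sum_{t=1}^Nw_t\ge N^3/3$. By (14),

$$S\int\langle\nabla\bar f,D\rangle\,d\pi=\sum_{t=1}^Nw_t\langle g_t,D_t\rangle_2 .$$

The velocity update reads $\frac12g_t=(\widetilde U_{t-1}-\widetilde U_t)-(U_t-\widetilde U_t)$. Sum by parts, using $\widetilde U_0=0$ and $w_{N+1}=0$:

$$\begin{aligned}
\frac S2\int\langle\nabla\bar f,D\rangle\,d\pi={}&\sum_{t=1}^{N-1}w_{t+1}\langle\widetilde U_t,D_{t+1}-D_t\rangle_2-\sum_{t=1}^Nw_t\langle U_t-\widetilde U_t,D_t\rangle_2\\
&-\sum_{t=1}^N(w_t-w_{t+1})\langle\widetilde U_t,D_t\rangle_2 .
\end{aligned}$$

We bound the three integrands pointwise. Use (12), (15), the inequality $x^2y\le x^3+y^3$ for $x,y\ge0$, and $0\le w_t-w_{t+1}\le2\sqrt{w_t}$:

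$$\begin{aligned}
|\widetilde U_t|\,|D_{t+1}-D_t|&\le m_t^2(B_t+B_{t+1})\le2m_t^3+B_t^3+B_{t+1}^3,\\
|U_t-\widetilde U_t|\,|D_t|&\le a_t^3+B_t^3,\\
(w_t-w_{t+1})|\widetilde U_t|\,|D_t|&\le N|\widetilde U_t|^2+w_tB_t^2/N .
\end{aligned}$$

Since $w_{t+1}\le w_t\le N^2$, the bounds (13) give

$$\frac S2\int\langle\nabla\bar f,D\rangle\,d\pi\le S\int\Big(3B^3+\frac{B^2}N\Big)d\bar\rho_N+388N^2\Delta .$$

Divide by $S/2$. □

### B.5 Proof of Theorem 8: Accelerated Stationarity

By convexity of Fisher information, (13) and (14),

$$I(\bar\rho_N)\le\frac3N\sum_{t=1}^N\|g_t\|^2\le\frac{24\Delta}N .$$

The first bound in (16) and Cauchy–Schwarz give $I(\bar\rho_NP_s)\le e^{2s}I(\bar\rho_N)$. This controls $\int r_\nu^2\,d\nu$. It also controls

$$\mathrm{KL}(\bar\rho_N\|\pi)-\mathrm{KL}(\nu\|\pi)=\int_0^1I(\bar\rho_NP_s)\,ds .$$

The second bound in (16) gives the total variation estimate.

It remains to bound the second term of $H_N$. The density of $\nu$ is $f=P\bar f$. Write $r=r_\nu$. For $n\ge1$, set

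$$\sigma=\min\{\sqrt r,\,Nr,\,n\},\qquad K=\frac{\sigma}{200}\frac{\nabla f}{|\nabla f|},$$

with $K=0$ where $\nabla f=0$. Take $D$ and $B$ from Lemma 15. By Jensen's inequality,

$$\int B^3d\bar\rho_N\le343\int|K|^3d\nu,\qquad\int B^2d\bar\rho_N=49\int|K|^2d\nu .$$

We have $\sigma^3\le r\sigma$ and $\sigma^2/N\le r\sigma$. Lemma 16 therefore gives

$$\frac1{200}\int r\sigma\,d\nu\le\Big(\frac{2058}{200^3}+\frac{98}{200^2}\Big)\int r\sigma\,d\nu+\frac{2400\Delta}N .$$

The integral is finite, and the bracket is less than $3/1000$. Hence $\int r\sigma\,d\nu\le C\Delta/N$. As $n\to\infty$, the integrand increases to $\min\{r^{3/2},Nr^2\}$. □

### B.6 Proofs of Corollaries 9 and 10

We return to general $L$.

*Proof of Corollary 9.* By (3), $\mathrm{TV}(\nu,\pi)\le\frac12\sqrt\kappa\int r_\nu\,d\nu$. For $r\ge N^{-2}$ we have $H_N(r)\ge r^{3/2}$. Hölder's inequality and Theorem 8 give

$$\int r_\nu\,d\nu\le N^{-2}+(C\Delta/N)^{2/3}\le C(\Delta_+/N)^{2/3}.$$

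Add the bound on $\mathrm{TV}(\bar\rho_N,\nu)$. □

*Proof of Corollary 10.* For $N\ge T$ we have $H_T\le H_N$. Theorem 8 and (4) give $\mathrm{KL}(\bar\rho_N\|\pi)\le CT\Delta/N$. A sufficiently large universal multiple of $T$ steps therefore halves the relative entropy. Case 1 follows from $H_T(r)\ge r^2$.

For case 2, let $\pi_0\propto e^{-V_0}$, and let

$$\mathcal D(y,x)=V_0(y)-V_0(x)-\langle\nabla V_0(x),y-x\rangle .$$

Put $\ell=|y-x|$. We always have $\mathcal D\ge\alpha\ell^2/2$. If $\ell\ge8R$, at most a quarter of the segment $[x,y]$ lies in the ball. Taylor's formula then gives

$$\mathcal D\ge m\ell^2\int_{1/4}^1(1-s)\,ds\ge m\ell^2/4 .$$

Consequently, for every $u\ge0$,

$$u\ell-\mathcal D(y,x)\le\min\Big\{\frac{u^2}{2\alpha},\,8Ru\Big\}+\frac{u^2}m\le\min\Big\{\frac{u^2}{2\alpha},\,2\sqrt{R/\alpha}\,u^{3/2}\Big\}+\frac{u^2}m=:\chi(u).$$

We use the transport inequality of [9, 10]. Let $f\pi_0$ be a probability measure with $f$ smooth and compactly supported, and let $\nabla\psi$ be its Brenier map to $\pi_0$. Then

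$$\mathrm{KL}(f\pi_0\|\pi_0)\le\int\Big(\langle\nabla\log f(x),x-\nabla\psi(x)\rangle-\mathcal D(\nabla\psi(x),x)\Big)f\,d\pi_0 .$$

Write $\mathrm{Ent}_\mu(f)=\inf_{a>0}\int(f\log(f/a)-f+a)\,d\mu$. By homogeneity,

$$\mathrm{Ent}_{\pi_0}(f)\le\int\chi(|\nabla\log f|)f\,d\pi_0$$

for every $f=v^2$ with $v\in C_c^\infty$. Both integrands are nonnegative. As in [17], we may therefore replace $\pi_0$ by $\pi$ at the cost of a factor $e^{\sup V_1-\inf V_1}$. Since $\chi(u)/u^2$ is bounded, the inequality extends to $v\in H^1(\pi)$ by density, dominated convergence and Fatou's lemma.

Finally, put $\Theta=(L/\alpha)^{3/4}(\alpha R^2)^{1/4}$. Then

$$\chi(\sqrt Lr)=\min\Big\{\frac L{2\alpha}r^2,\,2\Theta r^{3/2}\Big\}+\frac Lmr^2 .$$

Since $\Theta^2\ge L/\alpha\ge1$, the stated $T$ satisfies $e^{\sup V_1-\inf V_1}\chi(\sqrt Lr)\le TH_T(r)$. This proves (4). □

## C Proof of Theorem 12: Mean-Field Acceleration

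The force is no longer linear in the density. We therefore apply the momentum balance on short windows, over which $F_{\rho_t}$ changes little. We use the normalization $L=1$, and $\lesssim$ hides constants that depend only on $\Lambda$.

**Step 1 (self-consistency implies accuracy).** Convexity of $\Psi$ gives $\int(F_\mu-F_{\rho^*})\,d(\mu-\rho^*)\ge0$ for every $\mu$. By Pinsker's inequality and (5),

$$\begin{aligned}
4\,\mathrm{TV}(\pi_\mu,\rho^*)^2&\le\mathrm{KL}(\pi_\mu\|\rho^*)+\mathrm{KL}(\rho^*\|\pi_\mu)=\int(F_\mu-F_{\rho^*})\,d(\rho^*-\pi_\mu)\\
&\le\int(F_\mu-F_{\rho^*})\,d(\mu-\pi_\mu)\le2\Lambda\,\mathrm{TV}(\mu,\rho^*)\,\mathrm{TV}(\mu,\pi_\mu).
\end{aligned}$$

The triangle inequality and Young's inequality now give

$$\mathrm{TV}(\mu,\rho^*)\le(2+\Lambda/2)\,\mathrm{TV}(\mu,\pi_\mu).\tag{18}$$

**Step 2 (momentum balance on a window).** Set $\eta=(\Delta_+/N)^{1/3}$ and $n=\lceil\kappa^{1/4}\rceil$. We may assume $\kappa^{1/4}\eta\le1/2$, since otherwise the theorem is trivial. Then $n\le N/4$.

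Let $\epsilon_t=(\mathbb Em_t^3)^{1/3}$. For $0\le j\le N-n$, define

$$\mu_j=\frac1n\sum_{t=j+1}^{j+n}\rho_t,\qquad\bar u_j=\frac1n\sum_{t=j+1}^{j+n}u_t,$$

with $u_t$ as in (14).

Take any measurable $K$ with $|K|\le1$, and let $D$ be given by Lemma 15. Put $D_t=e^{F_{\rho_t}(X_t)}D(X_t)$. By (5), (12) and (15),

$$|D_t|\lesssim1,\qquad|D_{t+1}-D_t|\lesssim m_t+\mathbb Em_t .$$

By (14), $\langle g_t,D_t\rangle_2=\int\langle\nabla u_t,D\rangle\,d\pi$. Summation by parts gives

$$\begin{aligned}
\frac n2\int\langle\nabla P\bar u_j,K\rangle\,d\pi={}&\langle\widetilde U_j,D_{j+1}\rangle_2-\langle\widetilde U_{j+n},D_{j+n}\rangle_2\\
&+\sum_{t=j+1}^{j+n-1}\langle\widetilde U_t,D_{t+1}-D_t\rangle_2-\sum_{t=j+1}^{j+n}\langle U_t-\widetilde U_t,D_t\rangle_2 .
\end{aligned}$$

Both $a_t$ and $a_{t+1}$ are at most $m_t$. Taking the supremum over $K$ yields

$$\int|\nabla P\bar u_j|\,d\pi\lesssim\frac1n\Big(\epsilon_j+\epsilon_{j+n-1}+\sum_{t=j}^{j+n-1}\epsilon_t^2\Big)=:\theta_j .$$

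Let $c_j=\int\bar u_j\,d\pi$. Apply (3) to $P\bar u_j$, and the second bound in (16) to each $u_t$:

$$\|\bar u_j-c_j\|_{L^1(\pi)}\lesssim\sqrt\kappa\,\theta_j+\frac1n\sum_{t=j+1}^{j+n}\|g_t\| .$$

**Step 3 (freezing the potential).** For $t$ in the window, couple $X_t$ with the same particle at a uniformly chosen time in the window. By (5) and (12),

$$\|F_{\rho_t}-F_{\mu_j}\|_\infty\le\Lambda\sum_{s=j}^{j+n-1}\epsilon_s .$$

Thus $e^{F_{\mu_j}}d\mu_j/d\pi$ differs from $\bar u_j$ in $L^1(\pi)$ by at most a constant times this sum. Multiply by the bounded function $e^{-F_{\mu_j}}$ and use Step 2. This bounds the $L^1$ distance from $\mu_j$ to a multiple of $\pi_{\mu_j}$. Normalizing that multiple at most doubles the distance. Together with (18), we obtain

$$\mathrm{TV}(\mu_j,\rho^*)\lesssim\sqrt\kappa\,\theta_j+\frac1n\sum_{t=j+1}^{j+n}\|g_t\|+\sum_{s=j}^{j+n-1}\epsilon_s .$$

**Step 4 (averaging the windows).** There are at least $N/2$ windows, and each index lies in at most $n$ of them. By (13) and Hölder's inequality, the average of the right side over $j$ is

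$$\lesssim\sqrt\kappa\,(\eta/n+\eta^2)+\eta^{3/2}+n\eta\lesssim\kappa^{1/4}\eta .$$

The average of the $\mu_j$ differs from $\frac1N\sum_t\rho_t$ by $O(n/N)$ in total variation, and $n/N\lesssim\kappa^{1/4}\eta$. Convexity of total variation completes the proof. □

## D Proofs for the Examples

### D.1 Proof of Proposition 13: Separation and Tightness

Let $\pi_0\propto e^{-V_0}$. It is $R^{-2}$-strongly log-concave, so it satisfies (3) with $\Phi=c/R$. Adding $\cos x$ changes this constant by at most a universal factor. Case 2 of Corollary 10, with $\alpha=R^{-2}$, $m=1$ and radius $3R$, gives $T=O(R^{3/2})$.

We have $V_0(x)\ge x^2/(2R^2)$, with equality on $[-2R,2R]$. Hence, for a standard Gaussian $Z$,

$$\pi([R,\infty))\ge e^{-2}\,\mathbb P(1\le Z\le2)\ge e^{-4}.$$

This gives $\Delta\le4$. By symmetry, $\pi((-\infty,0])=1/2$. It therefore suffices to show that $\rho_t((-\infty,0])\le1/4$ for all $t\le N$.

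For plain JKO with steps at most $1/2$, minimality gives $\sum_tW_2^2(\rho_{t+1},\rho_t)\le\Delta$. Thus $W_2^2(\rho_t,\rho_0)\le4t$. Since $\rho_0$ is supported on $[R,\infty)$, we get $\rho_t((-\infty,0])\le4t/R^2$. This proves case 1.

For Algorithm 2, (13) and Hölder's inequality give

$$\mathbb E|X_t-X_0|\le\sum_{s<N}\big(h\,\mathbb E|\widetilde U_s|+\gamma\,\mathbb E|g_{s+1}|\big)\le CN^{2/3}.$$

Hence $\rho_t((-\infty,0])\le CN^{2/3}/R$, which proves case 2. □

### D.2 Proof of Proposition 14: Cycling Without Randomization

Identify $\mathbb R^2$ with $\mathbb C$, and let $\omega=e^{i\pi/4}$. Let $Z$ be uniform on the eighth roots of unity, and let $\sigma_r$ be the law of $rZ$. Define $G(\sigma_r)=ar$ for $r\ge0$, and $G=+\infty$ elsewhere, where

$$\gamma a=(1+\beta)/\sqrt2-1>0 .$$

This functional is lower semicontinuous and is minimized at $\delta_0$. If $(Y,Z)$ is optimally coupled, then so is $(Y,rZ)$ for every $r\ge0$. Hence $G$ satisfies Definition 1.

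Suppose that $X_t\sim\sigma_1$ and $X_{t-1}=\omega^{-1}X_t$. Then $Y_t=\zeta X_t$, where $\zeta=1+\beta-\beta\omega^{-1}$. The argument of $\zeta$ lies in $(0,\pi/4)$. Since $\beta>1/\sqrt2$,

$$\operatorname{Re}(\zeta\omega^{-1})=\frac{1+\beta}{\sqrt2}>1+\beta-\frac\beta{\sqrt2}=\operatorname{Re}\zeta .$$

For $r>0$, the nearest atom of $\sigma_r$ to $Y_t$ is therefore $r\omega X_t$. This assignment is a bijection between the atoms, so it is the optimal coupling. Up to a constant, the JKO objective is

$$ar+\frac1{2\gamma}\Big(r-\frac{1+\beta}{\sqrt2}\Big)^2,$$

which is minimized at $r=1$. Thus $X_{t+1}=\omega X_t$. The orbit $X_t=\omega^tZ$ has period eight and constant gap $a$. □
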